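# On the Worst-Case Spectrum of Power-Law Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the power-law partial correlation network model the concentration matrix is an affine function of the Laplacian of a random graph, and its largest eigenvalues track the largest degrees. We determine how much of this correspondence survives when only the degrees are given and the edges are placed arbitrarily. Suppose that the $i$-th largest of the $n$ degrees is within a constant of $c(n/i)^{1/(\beta-1)}$, where $\beta>2$. We find, up to constant factors, the largest possible gap between the $i$-th Laplacian eigenvalue and the $i$-th degree. The result covers all ranks at which the degree exceeds a constant, except for a narrow critical window. The gap is bounded in every network up to a sharp critical rank of order $n^{1/\beta}(\log n)^{1/\beta-1}$. Its maximum over all ranks and networks is of order $n^{1/(2\beta+1)}$. When the power law is flattened so that the largest degree is about $n^\alpha$, as in the original model, the eigenvalue of rank $i=o(n)$ is asymptotic to the degree in every network if and only if $i/n^{1-\alpha\beta}\to\infty$. All lower bounds come from explicit networks.

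**Keywords:** Partial Correlation Networks, Laplacian Eigenvalues, Degree Sequences, Power-Law

**JEL:** C39, C55

## 1 Introduction

The spectrum of a concentration matrix offers a way to study a network without identifying its edges. Barigozzi, Brownlees, and Lugosi (2017) develop this idea in a model whose concentration matrix is an affine function of a graph Laplacian. They prove that, in a power-law Chung–Lu random graph, the leading Laplacian eigenvalues are asymptotic to the leading expected degrees. On this basis they estimate the tail exponent of a financial network from eigenvalues.

The edges of a Chung–Lu graph are independent. Economic networks, by contrast, may contain sectors, dense cores, and groups of hubs that share most of their neighbors. None of these features is determined by the degree distribution, and each of them can move eigenvalues.

This paper asks how far the correspondence between eigenvalues and degrees extends when nothing is assumed about the placement of the edges. We fix a power-law degree sequence with exponent $\beta>2$ and maximize the gap between the $i$-th eigenvalue and the $i$-th degree over all networks with those degrees.

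Our main result gives the order of this worst-case gap when the degrees are within a constant of an exact power law. It covers all ranks at which the degree exceeds a constant, apart from a narrow window around one critical rank. Below that rank, which we identify together with its leading constant, every eigenvalue of every such network is within a constant of the corresponding degree. Just above it the worst-case gap jumps to order $\log n$. The gap then grows to order $n^{1/(2\beta+1)}$, and afterwards decreases like the square root of the degree.

A second result concerns degrees that are asymptotic to the weights used by Barigozzi *et al.* (2017), whose maximum is $n^\alpha$. If $\alpha>1/\beta$, randomness is not needed for their first-order conclusion, which holds in every network and at every rank $o(n)$. If $\alpha<1/\beta$, the conclusion fails for some networks. Indeed, the eigenvalues of rank $o(n^{1-\alpha\beta})$ can be asymptotically twice the degrees.

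Eigenvalue power laws in random graphs were established by Mihail and Papadimitriou (2002) and Chung, Lu, and Vu (2003) for the adjacency matrix, and by Elsässer (2006) for the Laplacian. For arbitrary graphs, Brouwer and Haemers (2008) prove that $\lambda_i\ge d_i-i+2$ outside an explicit exceptional family, where $\lambda_i$ and $d_i$ are the ordered Laplacian eigenvalues and degrees. This bound is one-sided and its loss grows linearly with the rank. Bai (2011), Lew (2025), and Kothari and Tudose (2026) bound sums of leading eigenvalues. The Hoffman–Wielandt inequality, applied to networks by Zhan, Chen, and Yeung (2010), gives $\sum_i(\lambda_i-d_i)^2\le\sum_i d_i$, and hence a uniform gap of $O(\sqrt n)$ in our setting.

Closest in spirit are Golénia (2014) and Bonnefont, Golénia, and Keller (2015), who compare ordered eigenvalues with ordered degrees on infinite graphs whose finite subgraphs are uniformly sparse. A power-law degree sequence does not imply such sparsity, since it allows cliques with order $n^{1/\beta}$ vertices. Our counting argument adapts the principle of Birman (1961) and Schwinger (1961). Our examples use blow-ups of Hadamard matrices, a known source of graphs with many large adjacency eigenvalues (see Nikiforov, 2015). Here the sizes of the blocks are adapted to the degree sequence.

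Section 2 states and proves the results. Section 3 illustrates them and Section 4 concludes. Auxiliary results are collected in the Appendix.

## 2 Framework

### 2.1 Partial Correlation Network Model

Let $\mathcal N$ be a simple undirected graph on $\{1,\dots,n\}$, not necessarily connected. Denote its adjacency matrix by $\boldsymbol A$, its degree matrix by $\boldsymbol D$, and its Laplacian by $\boldsymbol L=\boldsymbol D-\boldsymbol A$. The partial correlation network model is the centered Gaussian distribution with concentration matrix
$$\boldsymbol K=\sigma^{-2}(\boldsymbol I+\phi\boldsymbol L),\qquad \sigma^2,\phi>0 .$$
Write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $\boldsymbol L$ and $d_1\ge\dots\ge d_n$ for the degrees. Then
$$\lambda_i^{\boldsymbol K}-\frac{1+\phi d_i}{\sigma^2}=\frac{\phi}{\sigma^2}(\lambda_i-d_i),$$
so it suffices to study $\lambda_i-d_i$.

We use three standard facts. The eigenvalues of a principal submatrix interlace those of the full matrix. Adding edges does not decrease any Laplacian eigenvalue. Finally, $0\preceq\boldsymbol L\preceq2\boldsymbol D$, and therefore
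$$0\le\lambda_i\le 2d_i. \tag{1}$$

### 2.2 Networks with Prescribed Power-Law Degrees

Fix $\beta>2$, $c>0$ and $b\ge0$, and put $\gamma=1/(\beta-1)\in(0,1)$. Consider the weights
$$w_i=c\left(\frac{n}{i+i_0-1}\right)^{\gamma},\qquad 1\le i_0=o(n).$$

**Definition 1.** (POWER-LAW DEGREE SEQUENCE) *For each $n$ let $\boldsymbol d=(d_1,\dots,d_n)$ be a nonincreasing sequence of nonnegative integers with even sum. We call $\boldsymbol d$ an asymptotic power law if, for some $\epsilon_n\to0$,*
$$|d_i-w_i|\le b+\epsilon_nw_i\qquad\text{for all } i.$$
*We call it an exact power law if this holds with $i_0=1$ and $\epsilon_n=0$.*

Let $\mathcal G(\boldsymbol d)$ be the set of networks in which each vertex $i$ has degree $d_i$. By Proposition 2 in the Appendix, this set is nonempty for large $n$.

**Definition 2.** (WORST-CASE GAP) *The worst-case gap at rank $i$ is*
$$\Delta_i=\max_{\mathcal N\in\mathcal G(\boldsymbol d)}|\lambda_i-d_i| .$$

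For an exact power law, the gap is governed by
$$\rho_i=\frac{(\beta-1)\,i}{w_i}.$$
This is the reciprocal of $|\mathrm dw_i/\mathrm di|$, that is, the number of vertices per unit of degree near rank $i$. All logarithms are natural.

**Theorem 1.** *Let $\boldsymbol d$ be an exact power law and let $\epsilon\in(0,1)$. Define*
$$\delta_i=\begin{cases}1 & \text{if } \rho_i\log i\le1-\epsilon,\\[2pt] \rho_i\log^2\!\left(2w_i/\rho_i^2\right) & \text{if } \rho_i\log i>1-\epsilon\text{ and }\rho_i\le\sqrt{w_i},\\[2pt] \sqrt{w_i} & \text{otherwise.}\end{cases}$$
*There are constants $C$ and $w_*$, depending only on $\beta,c,b,\epsilon$, such that for all large $n$ and all $i$ with $w_i\ge w_*$,*
$$\Delta_i\le C\delta_i .$$
*If in addition $|\rho_i\log i-1|\ge\epsilon$, then some network in $\mathcal G(\boldsymbol d)$ satisfies*
$$\lambda_i\ge d_i+\delta_i/C .$$

**Corollary 1.** *Let $\boldsymbol d$ be an exact power law, let $\epsilon\in(0,1)$, and set*
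$$i_*=n^{1/\beta}\left(\frac{c\beta}{(\beta-1)\log n}\right)^{(\beta-1)/\beta}.$$
*There are constants $C,w_*$ such that the following hold for all large $n$.*

*(a) If $i\le(1-\epsilon)i_*$, then $\Delta_i\le C$. If $i\ge(1+\epsilon)i_*$ and $w_i\ge w_*$, then $\Delta_i\ge(\log w_i)/C$.*

*(b) $\;C^{-1}n^{1/(2\beta+1)}\le\max_{1\le i\le n}\Delta_i\le C\,n^{1/(2\beta+1)}$.*

The next theorem needs only first-order information on the degrees, and it allows the weights to be flat at the top.

**Theorem 2.** *Let $\boldsymbol d$ be an asymptotic power law and let $i=i(n)=o(n)$.*

*(a) Uniformly over $\mathcal G(\boldsymbol d)$, $\;1-o(1)\le\lambda_i/w_i\le2+o(1)$.*

*(b) $\;\max_{\mathcal N\in\mathcal G(\boldsymbol d)}|\lambda_i/w_i-1|\to0$ if and only if $\,i\,w_1/i_0\to\infty$.*

*(c) If $\,i\,w_1/i_0\to0$, then there are networks in $\mathcal G(\boldsymbol d)$ with $\lambda_i/w_i\to2$.*

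Barigozzi *et al.* (2017) take $w_1=n^\alpha$, which gives $i_0/w_1=c^{\beta-1}n^{1-\alpha\beta}$. For $\beta\in(2,3)$ and $\alpha<1/2$, their theorem shows that with high probability $\lambda_i/w_i$ tends to one at a polynomial rate for
$$i\le n^{\min(\alpha,\,1-\alpha(\beta-1))-\epsilon}.$$
Theorem 2 shows that the degrees alone force $\lambda_i/w_i\to1$ at a rank $i=o(n)$ exactly when $i/n^{1-\alpha\beta}\to\infty$. If $\alpha\le1/(\beta+1)$, then all the eigenvalues in their range can be asymptotically doubled in a single network.

The tail exponent is nevertheless unaffected by the placement of the edges. Let $k=o(n)$ and $k/i_0\to\infty$. Theorem 2 applies to every sequence of ranks, so $\log(\lambda_j/w_j)$ is bounded for $j<i_0$ and tends to zero uniformly for $i_0\le j\le k+1$. Hence the Hill statistic of the population eigenvalues satisfies, uniformly over $\mathcal G(\boldsymbol d)$,
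$$\frac1k\sum_{j=1}^k\log\frac{\lambda_j^{\boldsymbol K}}{\lambda_{k+1}^{\boldsymbol K}}=\frac1k\sum_{j=1}^k\log\frac{w_j}{w_{k+1}}+o(1)\longrightarrow\frac1{\beta-1}.$$

We outline the argument before giving the details. Fix a level $\tau$ and give vertex $v$ the mass $1/|d_v-\tau|$. Proposition 1 shows that hubs of total mass $\Gamma$ can carry at most order $\Gamma^2$ eigenvalues across the level, and none when $\Gamma$ is bounded away from one from below. Proposition 3 attains the order $\Gamma^2$ by grouping the hubs into cells of nearly equal mass and joining the cells according to a Hadamard matrix. Near rank $i$ the total mass is a harmonic sum, of order $\rho_i$ times a logarithm. A displacement of $\Gamma^2$ ranks corresponds to a gap of $\Gamma^2/\rho_i$, which explains the squared logarithm. The third regime appears because a hub cannot be joined to more hubs than its degree allows.

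### 2.3 Proof of Theorem 1

Write $w=w_i$, $\rho=\rho_i$, $\delta=\delta_i$ and $\ell=\log(2w/\rho^2)$. Note that $i=\gamma\rho w$. The letter $C$ denotes constants that depend only on $\beta,c,b,\epsilon$, and $o(1)$ refers to $w\to\infty$. We take $w_*$ large, so in particular $2i\le n$.

The function $j\mapsto w_j$ is convex and has slope $-1/\rho$ at $i$. Also $(1-u)^\gamma\le1-\gamma u$ for $u\in[0,1]$. These facts give
$$w_{i+s}\ge w-\frac s\rho\quad(s>-i),\qquad\quad w-w_{i+s}\ge\frac s\rho\cdot\frac i{i+s}\quad(s\ge0). \tag{2}$$

**Upper bound in the first regime.** Suppose that $\rho\log i\le1-\epsilon$. Either $\rho\le w^{-1/2}$ or $i\ge\gamma\sqrt w$, so in both cases $\rho=o(1)$. We apply Proposition 1 with $k=i$, using its notation $x_v=|d_v-\tau|$ and $\Gamma$.

First take $\tau=w-b-4/\epsilon$. By (2), $x_{i-s}\ge4/\epsilon+s/\rho$ for $0\le s<i$. Thus
$$\Gamma\le\epsilon/4+\rho(1+\log i)\le1,$$
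and part (a) gives $\lambda_i\ge\tau$.

Next take $\tau=w+b+4/\epsilon$ and $\eta=\epsilon/8$. The set $U$ of part (b) lies in $[i,Ci]$. We have $x_i\ge4/\epsilon$, and (2) gives $1/x_{i+s}\le\rho(1/s+1/i)$ for $s\ge1$. Therefore
$$\Gamma\le\epsilon/4+\rho\log i+C\rho\le1-2\eta,$$
and $\lambda_i\le\tau$. We conclude that $\Delta_i\le2b+4/\epsilon$.

**Upper bound in the other regimes.** In the second regime,
$$\ell\ge\log2\qquad\text{and}\qquad\rho\ell\ge\min(1-\epsilon,\log2). \tag{3}$$
The second inequality is immediate if $\rho\ge1$. If $\rho<1$, then $i<w$ and so $\ell\ge\log i$. It follows that in both the second and the third regime $1/C\le\delta\le C\sqrt w$ and $\rho\delta\ge1/C$.

Let $m=\lceil M\rho\delta\rceil$, where $M\ge1$ is a constant chosen below. The constants $C$ in this step do not depend on $M$. Since $m\le CMi/\sqrt w$, we may assume that $m\le i/4$. We use Proposition 1 twice:

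- part (a) with $k=i+m$ and $\tau=w_{i+2m}-b$;
- part (b) with $k=i-m$, $\tau=w_{i-2m}+b$ and $\eta=1/4$.

In both cases $U\subset[1,Ci]$ and $d_v\le3w+x_v$ on $U$. The weights decrease at rate at least $1/(C\rho)$ on $(0,Ci]$. Hence $U$ can be listed as $v_m,v_{m+1},\dots$ so that
$$x_{v_t}\ge\frac t{C\rho}. \tag{4}$$

Let $0<X\le w$, and let $\Gamma_X$ be the sum of $1/x_v$ over the vertices of $U$ with $x_v\le X$. We split the second sum in the definition of $R(X)$ into three parts. The vertices with $x_v\le X$ contribute at most $4w\Gamma_X/X$. By (4), those with $X<x_v\le w$ contribute at most
$$4w\sum_{t\ge1}\min\left(\frac1{X^2},\frac{C\rho^2}{t^2}\right)\le\frac{Cw\rho}X .$$
Those with $x_v>w$ contribute at most $4|U|/w\le C\rho$. Thus
$$R(X)\le4\Gamma_X^2+\frac{Cw}X(\Gamma_X+\rho). \tag{5}$$

In the second regime take $X=w/\max(\rho,1)$. Then $\rho X\le w$ and $m\ge\rho^2\ell^2$, so (4) yields
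$$\Gamma_X\le C\rho\sum_{m\le t\le Cw}\frac1t\le C\rho\ell .$$
By (3), $w/X\le C\rho\ell$. Hence (5) gives $R(X)\le C\rho^2\ell^2=C\rho\delta$.

In the third regime take $X=\sqrt w$. By (4), every $x_v$ is at least $M\sqrt w/C$, so $\Gamma_X=0$ when $M$ is large. Again (5) gives $R(X)\le C\rho\delta$.

We may therefore choose $M$ so that $R(X)\le m$ in both applications. Proposition 1 then gives
$$w_{i+2m}-b\le\lambda_i\le w_{i-2m}+b,$$
and so $\Delta_i\le Cm/\rho+2b\le CM\delta$.

**Lower bounds.** Apply Proposition 2 to the empty graph. The resulting network contains vertex-disjoint stars with $d_1,\dots,d_i$ edges. A star with $d$ edges has the Laplacian eigenvalue $d+1$, so
$$\lambda_i\ge d_i+1. \tag{6}$$
This settles the first regime.

For the other regimes, let $m\ge1$ be an integer and set $\tau=w+m/\rho-b$. By (2), all vertices $j\le i-m$ have degree at least $\tau$, and
$$\tau-d_{i+k}\le\min\left(\frac{m+k}\rho,\ \tau\right)\qquad(k\ge1). \tag{7}$$
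Suppose that a graph $\mathcal H$ on vertices of index greater than $i$ lifts $m$ eigenvalues, in the sense of the Appendix, with costs at least the right-hand side of (7). Suppose also that $\mathcal H$ meets the degree conditions of Proposition 2. Then some network in $\mathcal G(\boldsymbol d)$ has $\lambda_i\ge\tau\ge d_i+m/\rho-2b$. The better of this network and the one in (6) has
$$\lambda_i-d_i\ge\frac m{(1+2b)\rho}.$$

It remains to construct $\mathcal H$ with $m/\rho\ge\delta/C$. Fix $\ell_0\ge32$ such that $\gamma e^{u}/(24u^3)\ge e^{u/2}$ for all $u\ge\ell_0$. There are three cases.

*Case 1: $\ell<\ell_0$.* This case includes the third regime, and $\rho\ge\sqrt w/C$. Put
$$g=\lceil\rho/\sqrt w\rceil,\qquad y=gw/\rho,\qquad s=\lfloor w/4\rfloor .$$
Then $\sqrt w\le y\le C\sqrt w$. Let $q$ be the largest power of two with $8\sqrt q\le s/y$, so that $w/C\le q\le w/2$.

We have $gs\le\rho y\le i$. Split the vertices $i+1,\dots,i+gs$ into $g$ groups of size $s$. By (2), their prescribed degrees are at least $w-y-b\ge s$. Apply Proposition 3 to each group, with all costs equal to $y$. The union lifts $m=g(q-1)$ eigenvalues. The costs are large enough because $(m+gs)/\rho\le y$. Finally,
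$$m/\rho\ge(q-1)/\sqrt w\ge\sqrt w/C\ge\delta/C .$$

*Case 2: $\ell\ge\ell_0$ and $\rho\ell\ge32$.* Let $q\ge4$ be the largest power of two not exceeding $(\rho\ell/16)^2$. Put
$$m=q-1,\qquad s=\lfloor\min(i,w)/4\rfloor,\qquad k_0=q+\rho\sqrt q .$$
We use the vertices $i+1,\dots,i+s$, whose prescribed degrees are at least $w/2\ge s$. Give vertex $i+k$ the cost $y_k=(k+k_0)/\rho$. This is at least $\sqrt q$ and at least $(m+k)/\rho$.

Since $\rho\ge1/\ell$, we have $s+1\ge\gamma w/(4\ell)$ and $k_0+1\le3\rho^2\ell^2$. Therefore
$$\sum_{k=1}^s\frac1{y_k}\ge\rho\log\frac{s+1}{k_0+1}\ge\rho\log\frac{\gamma e^\ell}{24\ell^3}\ge\frac{\rho\ell}2\ge8\sqrt q .$$
Proposition 3 provides a graph that lifts $m$ eigenvalues, and $m/\rho\ge\rho\ell^2/1024=\delta/1024$.

*Case 3: $\ell\ge\ell_0$, $\rho\ell<32$ and $\rho\log i\ge1+\epsilon$.* Here $\rho<1$, so $\log i\le\log w\le\ell$ and
$$\frac1{\log w}\le\rho\le\frac{32}{\log w}.$$
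Since $\delta\le1024/\rho$, it suffices to take $m=1$.

Put $s=\lfloor i/\log w\rfloor$ and $p=d_{i+s}$. By (2), $p/\tau=1-o(1)$. Let $\mathcal H$ be the complete bipartite graph between
$$Q=\{i+1,\dots,i+s\}\qquad\text{and}\qquad P=\{i+s+1,\dots,i+s+p\}.$$
The vertices of $Q$ have prescribed degree at least $p$. Those of $P$ have index at most $4w\le n$, and hence prescribed degree at least
$$w\left(\frac i{4w}\right)^\gamma-b\ge\frac i4-b\ge s .$$
Both $p$ and $s$ tend to infinity with $w$, so the degree conditions of Proposition 2 hold.

Give vertex $i+k\in Q$ the cost $y_k=(k+1)/\rho$, and give each vertex of $P$ the cost $\tau$. Then
$$\Gamma:=\sum_{k=1}^s\frac1{y_k}\ge\rho(\log s-1)\ge1+\epsilon-o(1).$$
Let $f$ equal $1/y_k$ at $i+k\in Q$ and $-\Gamma/\tau$ on $P$. The quadratic form (A-1) at $f$ equals
$$-\frac{2p\Gamma^2}\tau+\Gamma+\frac{p\Gamma^2}\tau=\Gamma\left(1-\frac{p\Gamma}\tau\right)\le0 .$$
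Thus $\mathcal H$ lifts one eigenvalue. □

### 2.4 Proof of Corollary 1

The quantity $\rho_i\log i$ increases with $i$. For fixed $u>0$ it tends to $u^{\beta/(\beta-1)}$ when $i\sim ui_*$. Apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$. Part (a) follows once we check that $\delta\ge(\log w)/C$ outside the first regime. If $\rho\le w^{1/4}$, then $\ell\ge\frac12\log w$ and (3) gives the claim. Otherwise $\delta\ge w^{1/4}/C$.

For part (b), note that $\rho_i=(\beta-1)c^{\beta-1}nw_i^{-\beta}$. The value $\hat w$ of the weight at which $\rho=\sqrt w$ is therefore a constant multiple of $n^{2/(2\beta+1)}$. If $w_i=u\hat w$ with $u\ge1$, then
$$\delta_i\le1+\sqrt{\hat w}\,u^{-\beta}\log^2(2u^{2\beta+1})\le C\sqrt{\hat w}.$$
If $w_*\le w_i<\hat w$, then $\delta_i=\sqrt{w_i}$. If $w_i<w_*$, then (1) gives $\Delta_i\le C$. This proves the upper bound. The lower bound is attained at the first rank with $w_i<\hat w$, for which $w_i\ge\hat w/2$. □

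### 2.5 Proof of Theorem 2

Since $i+i_0=o(n)$, we have $w_i\to\infty$. Write $r=i_0/w_1$, and let $\kappa\in(0,1/4)$ be fixed.

*Part (a).* The upper bound follows from (1). For the lower bound, apply Proposition 1(a) with $k=i+\lfloor\kappa i\rfloor$ and $\tau=(1-\kappa)d_k$. On $U$ we have $x_v\ge\kappa d_v$, so for large $n$
$$R(0)\le\frac{4k}{\kappa^2d_k}\le\kappa i .$$
Hence $\lambda_i\ge(1-\kappa)d_k\ge(1-o(1))\frac{1-\kappa}{1+\kappa}w_i$. Since $\kappa$ is arbitrary, the claim follows.

*Sufficiency in part (b).* Apply Proposition 1(b) with $k=i-\lfloor\kappa i\rfloor$, $\tau=(1+\kappa)d_k$ and $\eta=1/4$. Then $|U|\le C(i+i_0)$, and on $U$ we have $d_v\le d_k$ and $x_v\ge\kappa d_k$. Thus
$$R(0)\le\frac{C(i+i_0)}{\kappa^2w_i}.$$
If $i\ge i_0$, this is $o(i)$ because $w_i\to\infty$. If $i<i_0$, then $w_i\ge w_1/2$ and the bound is $O(r)$, which is $o(i)$ by assumption. So for large $n$,
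$$\lambda_i\le(1+\kappa)d_k\le(1+o(1))\frac{1+\kappa}{1-\kappa}\,w_i .$$
Together with part (a), this proves the convergence.

*Necessity in part (b).* Pass to a subsequence on which $i\le Mr$ for a constant $M\ge1$. Then $g=\lceil r\rceil\le(M+1)r$. Fix a power of two $q\ge M+1$, and put $s=\lfloor w_1/(4M+4)\rfloor$. Split the vertices $1,\dots,gs$ into $g$ groups according to their residues modulo $g$.

Convexity gives $w_j\ge w_1-j/r$. So, for large $n$, the $k$-th vertex of each group has prescribed degree at least
$$(1-\kappa)w_1-(M+1)k\ge w_1/2\ge s .$$
With $\tau=(1+\kappa)w_1$, we may give this vertex the cost $y_k=2\kappa w_1+(M+1)k$. These costs tend to infinity, and
$$\sum_{k=1}^s\frac1{y_k}\longrightarrow\frac1{M+1}\log\left(1+\frac1{8\kappa}\right).$$
Choose $\kappa$ so small that the limit exceeds $8\sqrt q$. By Proposition 3, the groups together lift $g(q-1)\ge Mr\ge i$ eigenvalues. Proposition 2 then gives a network with $\lambda_i\ge(1+\kappa)w_1\ge(1+\kappa)w_i$.

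*Part (c).* Let $j=\lceil4iw_1\rceil=o(i_0)$ and $p=d_j=(1+o(1))w_1$. Then $2ip\le j$ for large $n$. Place $i$ disjoint copies of the complete bipartite graph $K_{p,p}$ on the first $2ip$ vertices, and complete the network by Proposition 2. Each copy has the Laplacian eigenvalue $2p$, so $\lambda_i\ge2p=(2+o(1))w_i$. Part (a) gives the matching upper bound. □

## 3 Illustration

Table 1 evaluates Theorem 1 at the ranks $i=\lceil n^\theta\rceil$, for fixed $\theta\in[0,1)$.

Table 1: ORDER OF THE WORST-CASE GAP FOR AN EXACT POWER LAW.

| Range of $\theta$ | Order of $\Delta_i$ | Structure attaining it |
|---|---|---|
| $\theta<1/\beta$ | $1$ | disjoint stars |
| $1/\beta\le\theta<3/(2\beta+1)$ | $n^{(\beta\theta-1)/(\beta-1)}\log^2n$ | one Hadamard blow-up with unequal cells |
| $\theta\ge3/(2\beta+1)$ | $n^{(1-\theta)/(2\beta-2)}$ | disjoint Hadamard blow-ups |

Take $\beta=5/2$. The largest degree is then of order $n^{2/3}$, and the critical rank is of order $n^{2/5}(\log n)^{-3/5}$. At half the critical rank the Brouwer–Haemers inequality allows a loss of that same order, whereas the true gap is bounded. No eigenvalue differs from its degree by more than a constant times $n^{1/6}$, and a gap of this order occurs near rank $\sqrt n$.

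The simulations of Barigozzi *et al.* (2017) use $\beta=5/2$ and $\alpha=0.45$. Since $\alpha>1/\beta$, these parameters lie in the regime where the placement of the edges is asymptotically irrelevant to first order. With $\alpha=1/4$ instead, any $o(n^{3/8})$ leading eigenvalues can be asymptotically doubled.

## 4 Conclusions

For degrees within a constant of an exact power law, the agreement between large concentration eigenvalues and large degrees holds however the edges are placed. Its worst-case accuracy passes through three regimes, and explicit networks show that the bound in each is optimal in order. Flattening the power law at $n^\alpha$ creates many hubs of nearly equal degree. When $\alpha\le1/\beta$, these hubs can be joined so that the leading eigenvalues change by a constant factor.

All results concern population eigenvalues. Inside the window $|\rho_i\log i-1|<\epsilon$ our bounds give only $1\le\Delta_i\le C\log n$, and the shape of the transition remains open.

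## A Auxiliary Results

**Proposition 1.** (EIGENVALUE COUNTS) *Consider any graph with degrees $d_1\ge\dots\ge d_n$. Let $\tau>0$, $X\ge0$ and $x_v=|d_v-\tau|$. For the sets $U$ specified below, define*
$$\Gamma=\sum_{v\in U}\frac1{x_v},\qquad R(X)=4\Bigg(\sum_{v\in U:\,x_v\le X}\frac1{x_v}\Bigg)^2+4\sum_{v\in U}\frac{d_v}{x_v\max(x_v,X)} .$$

*(a) Let $d_k>\tau$ and $U=\{1,\dots,k\}$. At least $k-\lfloor R(X)\rfloor$ Laplacian eigenvalues are at least $\tau$. If $\Gamma\le1$, then $\lambda_k\ge\tau$.*

*(b) Let $d_k<\tau$, $\eta\in(0,1/4]$ and $U=\{v\ge k:d_v>\eta\tau\}$. At most $k-1+\lfloor R(X)\rfloor$ Laplacian eigenvalues exceed $\tau$. If $\Gamma\le1-2\eta$, then $\lambda_k\le\tau$.*

*Proof.* Let $\boldsymbol Z=\operatorname{diag}(x_v)_{v\in U}$. In each part we define a symmetric matrix $\boldsymbol B$ indexed by $U$, and we let $\nu$ be the number of negative eigenvalues of $\boldsymbol Z-\boldsymbol B$.

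In part (a), take $\boldsymbol B=\boldsymbol A_{UU}$. Then $\boldsymbol Z-\boldsymbol B$ is a principal submatrix of $\boldsymbol L-\tau\boldsymbol I$. By interlacing, at least $k-\nu$ eigenvalues of $\boldsymbol L$ are at least $\tau$. Here $|B_{uv}|\le1$ and $\sum_v|B_{uv}|\le d_u$.

In part (b), let $F=\{v\ge k:d_v\le\eta\tau\}$ and $\tau'=(1-2\eta)\tau$, and take
$$\boldsymbol B=\boldsymbol A_{UF}\boldsymbol A_{FU}/\tau'-\boldsymbol A_{UU}.$$
Since $\boldsymbol L\preceq2\boldsymbol D$, we have $\boldsymbol L_{FF}\preceq2\eta\tau\boldsymbol I$. For a vector $f=(g,h)$ supported on $U\cup F$, completing the square in $h$ gives
$$f^\top(\tau\boldsymbol I-\boldsymbol L)f\ \ge\ g^\top(\boldsymbol Z+\boldsymbol A_{UU})g+2g^\top\boldsymbol A_{UF}h+\tau'\|h\|^2\ \ge\ g^\top(\boldsymbol Z-\boldsymbol B)g .$$
Any subspace on which the left side is negative definite projects injectively to one on which the right side is negative definite. So the principal submatrix of $\boldsymbol L$ on $U\cup F$ has at most $\nu$ eigenvalues above $\tau$. By interlacing, $\boldsymbol L$ has at most $k-1+\nu$.

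The entries of $\boldsymbol A_{UF}\boldsymbol A_{FU}$ count common neighbors and lie in $[0,\tau]$. Hence $|B_{uv}|\le1/(1-2\eta)\le2$. Each neighbor of $u$ in $F$ contributes at most $\eta\tau/\tau'\le1$ to $\sum_v|B_{uv}|$, and each neighbor in $U$ contributes at most one. Thus $\sum_v|B_{uv}|\le d_u$ in this part as well.

In both parts, Sylvester's law of inertia shows that $\nu$ is the number of eigenvalues of $\boldsymbol Z^{-1/2}\boldsymbol B\boldsymbol Z^{-1/2}$ that exceed one. The sum of the squared eigenvalues of this matrix is
$$T=\sum_{u,v\in U}\frac{B_{uv}^2}{x_ux_v}.$$
So $\nu\le T$, and $\nu=0$ whenever $T\le1$. The claims involving $\Gamma$ follow from $T\le\Gamma^2\max_{u,v}B_{uv}^2$.

It remains to show that $T\le R(X)$. The pairs with $x_u,x_v\le X$ contribute at most the first term of $R(X)$. By symmetry, the other pairs contribute at most twice the sum over pairs with $x_v\ge\max(x_u,X)$. Since $\sum_vB_{uv}^2\le2d_u$, this is at most the second term. □

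Let $\mathcal H$ be a graph on a vertex set $W$, with a positive *cost* $y_v$ at each vertex. We say that $\mathcal H$ *lifts $m$ eigenvalues* if the quadratic form
$$f^\top\boldsymbol A_{\mathcal H}f+\sum_{v\in W}y_vf_v^2 \tag{A-1}$$
is nonpositive on some $m$-dimensional subspace of $\mathbb R^W$. The numbers of lifted eigenvalues add under disjoint unions.

**Proposition 2.** (COMPLETION) *Let $\boldsymbol d$ be an asymptotic power law. There is a constant $t$, depending only on $\beta,c,b$, such that the following holds for large $n$. Let $S=\{v:d_v>t\}$, and let $\mathcal H$ be a graph on a set $W\subset S$ in which each $v$ has degree at most $d_v$. Then there is a network $\mathcal N\in\mathcal G(\boldsymbol d)$ whose edges inside $S$ are exactly those of $\mathcal H$, and in which each vertex outside $S$ has at most one neighbor in $S$.*

*Suppose further that $\mathcal H$ lifts $m\ge1$ eigenvalues with costs $y_v\ge\tau-d_v$, and that $j\ge0$ vertices of $S\setminus W$ have degree at least $\tau$. Then $\lambda_{j+m}\ge\tau$ in $\mathcal N$.*

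*Proof.* For large $n$ we have $w_v/2-b\le d_v\le2w_v+b$. So at least $an$ vertices have positive degree, for a constant $a>0$. Moreover, $\sum_{v\in S}d_v\le Cnt^{2-\beta}$ for large $t$. Choose an integer $t$ for which this is at most $an/4$.

At least $3an/4$ vertices outside $S$ have positive degree. Join each $v\in S$ to as many of them as it needs to reach degree $d_v$, using each outside vertex at most once.

The degrees still missing outside $S$ form a sequence $r_1\ge r_2\ge\cdots$ with even sum, with $r_1\le t$, and with at least $an/2$ positive terms. We check the condition of Proposition 4. For $k>t$, we have $\sum_{l\le k}r_l\le kt\le k(k-1)$. For $k\le t$, we have
$$\sum_{l\le k}r_l\le t^2\le an/2-t\le\sum_{l>k}\min(r_l,k).$$
So the missing degrees are realized by a graph on the complement of $S$. This completes $\mathcal N$.

For the last claim, let $f$ be supported on $W$. Then
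$$f^\top(\boldsymbol L-\tau\boldsymbol I)f\ge-f^\top\boldsymbol A_{\mathcal H}f-\sum_{v\in W}y_vf_v^2,$$
which is nonnegative on an $m$-dimensional subspace. The $j$ additional vertices have no neighbors in $S$ and have degree at least $\tau$. Adding their coordinate vectors gives a subspace of dimension $j+m$ on which $\boldsymbol L-\tau\boldsymbol I$ is nonnegative. The min–max principle finishes the proof. □

**Proposition 3.** (HADAMARD BLOW-UP) *Let $q\ge2$ be a power of two. Suppose that the costs on $W$ satisfy $y_v\ge\sqrt q/2$ and $\sum_{v\in W}1/y_v\ge8\sqrt q$. Then some graph on $W$ lifts $q-1$ eigenvalues.*

*Proof.* Put $\omega=2/\sqrt q$ and $\mu(P)=\sum_{v\in P}1/y_v$. Each vertex has mass at most $\omega$, and $\mu(W)\ge4q\omega$. Adding vertices to a cell until its mass reaches $\omega$ therefore produces disjoint cells $P_1,\dots,P_q,Q_1,\dots,Q_q$, each of mass in $[\omega,2\omega)$.

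Let $\boldsymbol H$ be a Hadamard matrix of order $q$, that is, a matrix with entries $\pm1$ and $\boldsymbol H^\top\boldsymbol H=q\boldsymbol I$. A Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ is one. Join every vertex of $P_k$ to every vertex of $Q_l$ exactly when $H_{kl}=1$.

Take $z\in\mathbb R^q$ with $\boldsymbol 1^\top z=0$, and let $z'=-\boldsymbol Hz/\sqrt q$, so that $\|z'\|=\|z\|$. Define
$$f_v=\frac{z'_k}{y_v\,\mu(P_k)}\quad(v\in P_k),\qquad f_v=\frac{z_l}{y_v\,\mu(Q_l)}\quad(v\in Q_l),$$
and $f_v=0$ elsewhere. The sums of $f$ over the cells are the coordinates of $z'$ and $z$. Hence
$$f^\top\boldsymbol A_{\mathcal H}f=z'^\top(\boldsymbol 1\boldsymbol 1^\top+\boldsymbol H)z=-\sqrt q\,\|z\|^2,$$
while
$$\sum_vy_vf_v^2\le\frac{\|z'\|^2+\|z\|^2}\omega=\sqrt q\,\|z\|^2 .$$
The map $z\mapsto f$ is linear and injective, so (A-1) is nonpositive on a subspace of dimension $q-1$. □

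**Proposition 4.** *(Erdős and Gallai, 1960.) Nonnegative integers $r_1\ge\dots\ge r_N$ are the degrees of a simple graph if and only if their sum is even and, for every $k\le N$,*
$$\sum_{l\le k}r_l\le k(k-1)+\sum_{l>k}\min(r_l,k).$$
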